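# Exact Local Minimax Risk for Scalable Bayes under Informative Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Wasserstein pseudo posterior (GWPP) of Savitsky and Srivastava combines survey-weighted posteriors from $K$ subsets, each representing $M$ population units. Its known contraction rate is that of one subset. We determine how far this can be improved when the weights are at most $\gamma$ and pairwise inclusion dependence is at most $c/M$. For smooth parametric models, iid populations and $K=o(M)$, we find the local asymptotic minimax risk, with its constant, for every linear function of the parameter under truncated squared loss. A one-step correction based on a soft-thresholded score attains it. If dependence is restricted only within subsets, no procedure improves on the subset rate: all $K$ subsets together lower the minimax risk of one subset by at most the fraction $1/\gamma$. If it is restricted for all pairs, $c>0$ and $K\to\infty$, then the GWPP mean of a scalar parameter is rate optimal exactly when the score is bounded. In that setting the means of both the GWPP and the full sample pseudo posterior lose a factor of order $\log K$ for normal data and $(\log K)^2$ for negative binomial counts.

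## 1 Introduction

Survey designs often select units with probabilities related to their responses. The pseudo posterior of Savitsky and Toth (2016) corrects for this by raising each likelihood contribution to its sampling weight. To make the computation scale, Savitsky and Srivastava (2018) fit a pseudo posterior on each of $K$ subsets and take the Wasserstein barycenter, following Srivastava, Li and Dunson (2018). Their Theorem 4.2 states that, for fixed $K$, this GWPP contracts at a rate set by the subset size $M$, such as $M^{-1/2}\log M$ in regular models.

Results for independent data suggest that more should be true. There, averaging subset estimators recovers the full sample rate when $K=o(M)$ (Zhang, Duchi and Wainwright 2013), and barycenters can match the full posterior to first order (Li, Srivastava and Dunson 2017). For surveys, Williams and Savitsky (2020) weaken the pairwise condition on the design, and Han and Wellner (2021) prove contraction and Bernstein–von Mises theorems for weighted likelihoods. Efficiency bounds are available for informative Poisson sampling (Morikawa, Terada and Kim 2025; Morikawa, Kim and Chang 2026) and for non-informative complex designs (Chiba and Morikawa 2026). We know of no efficiency bound for a class defined by a bound on pairwise dependence, even when $K=1$.

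We give such a bound for smooth parametric models with iid populations and $K=o(M)$. The argument has three parts. First, we construct designs with equal weights under which no procedure beats an explicit constant. Second, we give an estimator that attains this constant uniformly over the class. Third, we compute the worst-case risk of the GWPP mean and compare the two.

The closest earlier results concern misspecification. Minimizing the variance of an influence function plus a squared norm is classical in robust estimation (Huber 1964; Rieder 1994; Donoho 1994; Armstrong and Kolesár 2021). Ma et al. (2024) show that when observation probabilities are distorted by an unknown bounded factor, Gaussian tails give a logarithmic gain in estimating a mean; see also Verchand et al. (2026) and Diakonikolas, Kane and Pittas (2026). Our logarithmic gains also come from the tails. In our problem, however, the weights are correct and the distortion arises entirely from dependence. We obtain exact constants in general smooth models, and our lower bound holds even when the analyst knows the design.

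## 2 Motivating Designs: Shared Shocks and Coordinated Subsets

Let a population of $N=KM$ units be divided into subsets $U_1,\dots,U_K$ of size $M$. A design is a conditional distribution of the inclusion indicators $(\delta_i)$ given the responses $(Y_i)$. Write $\pi_i$ and $\pi_{ii'}$ for its first- and second-order inclusion probabilities given the responses. Fix $\gamma>1$ and $c\ge0$, and consider the restrictions

$$\pi_i\ge \frac1\gamma,\qquad \left|\frac{\pi_{ii'}}{\pi_i\pi_{i'}}-1\right|\le\frac cM\quad(i\ne i').\tag{1}$$

The class $\mathcal D_{\rm in}$ imposes the second inequality on pairs in the same subset, as Savitsky and Srivastava do. The smaller class $\mathcal D_{\rm all}$ imposes it on all pairs. It arises when the condition must hold however the population is split.

Two mechanisms turn out to be least favorable. The first is a *shared shock*. Draw one bounded random variable $Z$ with mean zero and variance at most one. Given $Z$, select units independently with probabilities $\gamma^{-1}\{1+Z\sqrt{c/M}\,g(Y_i)\}$, where $|g|\le1$. Every weight equals $\gamma$ and (1) holds for all pairs, but the realized sample is tilted. The tilt can imitate a change in the parameter only where the score is of moderate size.

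The second is *coordination*. In $\mathcal D_{\rm in}$ the subsets may be drawn so that their sampling errors nearly coincide. Averaging then cannot remove those errors.

Section 3 describes the estimators, Section 4 states the results and Section 5 gives examples. Proofs and enabling lemmas are in the appendices.

## 3 Thresholding the Weighted Score

### 3.1 Preliminaries: Pseudo Posteriors and Their Barycenter

Let $P_\theta$ have density $p_\theta$, log density $\ell_\theta$, score $s_\theta$ and information $I_\theta$. Define

$$\mathbb P^\pi_jf=\frac1M\sum_{i\in U_j}\frac{\delta_i}{\pi_i}f(Y_i),\qquad \mathbb P^\pi=\frac1K\sum_{j=1}^K\mathbb P^\pi_j .$$

The weights in each subset are normalized to sum to the total sample size $n$. The $j$th pseudo posterior is therefore proportional to the prior times $\exp(n\,\mathbb P_j^\pi\ell_\theta/\mathbb P^\pi_j1)$. An empty sample returns the prior. Using $\mathbb P^\pi$ in place of $\mathbb P_j^\pi$ gives the full sample pseudo posterior.

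The GWPP is the $W_2$ barycenter of the $K$ subset pseudo posteriors for the Euclidean metric. Its mean $\bar\theta$ is the average of their means. The same is true if barycenters are taken one marginal at a time.

### 3.2 Preliminaries: Worst-Case Variance

We estimate $a^\top\theta$ for a fixed $a\ne0$. Put

$$\beta=\gamma-1\ \text{ for }\mathcal D_{\rm in},\qquad \beta=(\gamma-1)/K\ \text{ for }\mathcal D_{\rm all},$$

and define

$$V_\theta(\psi)=\frac{\operatorname{var}_\theta\psi}{K}+\beta P_\theta\psi^2+c\,(P_\theta|\psi|)^2,\qquad V^*_\theta=\min\{V_\theta(\psi):P_\theta(\psi s_\theta)=a\}.\tag{2}$$

The three terms come from generating the population, sampling it, and the shared shock. By Lemma E.1, $V_\theta(\psi)/M$ bounds the variance of $\mathbb P^\pi\psi$ over the class. By Lemma E.2, the minimizer is unique and has the form

$$\psi_\theta=\operatorname{soft}(\lambda^\top s_\theta+\lambda_0,\tau),\qquad \operatorname{soft}(x,\tau)=\operatorname{sign}(x)(|x|-\tau)_+,$$

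for a vector $\lambda$ and scalars $\lambda_0,\tau$, with $\tau>0$ when $c>0$. Huber's influence function clips large scores. This one discards small scores.

### 3.3 The Corrected Estimator

Set

$$\eta=(K/M)^{1/8},\qquad d=M^{-1/2}/\eta,\qquad T=M^{1/2}\eta^2 .$$

Draw $\mathsf U$ uniformly from $\{0,1/M,\dots,(M-1)/M\}^p$, independently of the data, where $p$ is the dimension of $\theta$. Round $\bar\theta$ to the nearest point of the lattice $d(\mathbb Z^p+\mathsf U)$, project onto the parameter space, and call the result $\tilde\theta$. With $F$ the envelope in (A3) below, put $\bar\psi_t=\psi_t1\{F\le T\}$ and

$$\hat\vartheta=a^\top\tilde\theta+(\mathbb P^\pi-P_{\tilde\theta})\bar\psi_{\tilde\theta}.\tag{3}$$

This is Le Cam's discretized one-step construction (van der Vaart 1998, Section 5.7), combined with the familiar device of a randomly shifted grid. It needs one more weighted sum from each subset and no further posterior sampling.

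## 4 Minimax Risk of Subset Procedures

### 4.1 Setup

The responses are iid from $P_\theta$, where $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^p$. Fix an interior point $\theta_0$. Quantities without a subscript $\theta$ are evaluated there. Limits are taken as $M\to\infty$, and $K$ may be fixed or grow.

A procedure $\hat\Pi$ is any probability distribution on $\mathbb R$ computed, possibly with randomization, from the labels, responses and weights of all sampled units. Point estimators are identified with point masses. For a normalizing sequence $v$, its local risk under a design $D$ is

$$R_{M,b}(\hat\Pi,D;v)=\sup_{|\theta-\theta_0|\le b/\sqrt M}\mathbb E_{\theta,D}\min\left\{b,\ \frac Mv\int(x-a^\top\theta)^2\,\hat\Pi(dx)\right\}.$$

The integral is the squared $W_2$ distance from $\hat\Pi$ to the truth. As is usual in local asymptotic minimax theory, $b$ increases after $M$.

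### 4.2 Main Results

We use the following conditions.

**(A1)** (Design class) $\mathcal D$ is $\mathcal D_{\rm in}$ or $\mathcal D_{\rm all}$, with fixed $\gamma>1$ and $c\ge0$ and the corresponding $\beta$.

**(A2)** (Number of subsets) $K/M\to0$.

**(A3)** (Smoothness) The densities $p_\theta$, taken with respect to $\mu$, are positive, and $\ell_\theta$ is three times continuously differentiable in $\theta$. Its partial derivatives of orders one to three are bounded on $\Theta$ by a function $F\ge1$ with $\int F^4\sup_\theta p_\theta\,d\mu<\infty$.

**(A4)** (Separation) $\int(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2d\mu\ge C_L|\theta-\theta'|^2$ on $\Theta$, for some $C_L>0$.

**(A5)** (Prior) The prior has a positive Lipschitz density on $\Theta$.

Condition (A2) says that $K=o(\sqrt N)$. Savitsky and Srivastava also keep $K/\gamma$ between two constants. That is automatic for fixed $K$, and we drop it when $K$ grows. Conditions (A3) and (A4) justify differentiation under the integral and bound the eigenvalues of $I_\theta$ below by $4C_L$.

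Our first result is the lower bound.

**Theorem 4.1.** *Suppose (A1)–(A4) hold, and let $\varepsilon>0$.*

*(i) There are designs $D_M\in\mathcal D$, with every $\pi_i=1/\gamma$, such that*

$$\lim_{b\to\infty}\liminf_{M\to\infty}\ \inf_{\hat\Pi}R_{M,b}(\hat\Pi,D_M;V^*)\ge1-\varepsilon .$$

*(ii) Let $M/\gamma$ be an integer. There are designs under which each subset sample is exactly a simple random sample of size $M/\gamma$, and the same inequality holds with $V^*$ replaced by $(\gamma-1+1/K)\,a^\top I^{-1}a$.*

The procedure is chosen after $D_M$, so it may use the design. In (i), each probability $\pi_{ii'}$ restricted by (1) is a known function of $Y_i$ and $Y_{i'}$. Releasing these for sampled pairs therefore adds nothing. The designs in (ii) belong to $\mathcal D_{\rm in}$ whenever $c\ge2(\gamma-1)$.

Our next result shows that the constant is attained.

**Theorem 4.2.** *Suppose (A1)–(A5) hold. The estimator (3), which does not depend on $\theta_0$, satisfies*

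$$\limsup_{M\to\infty}\ \sup_{D\in\mathcal D}R_{M,b}(\hat\vartheta,D;V^*)\le1\qquad\text{for every }b.$$

The local asymptotic minimax risk is thus $V^*/M$. To compare it with the GWPP, put $\psi^0=a^\top I^{-1}s$ and

$$V^0=V(\psi^0)=(\beta+1/K)\,a^\top I^{-1}a+c\,(P|\psi^0|)^2 .$$

**Theorem 4.3.** *Suppose (A1)–(A5) hold. Then*

$$\lim_{b\to\infty}\liminf_{M\to\infty}\sup_{D\in\mathcal D}R_{M,b}(a^\top\bar\theta,D;V^0)=\lim_{b\to\infty}\limsup_{M\to\infty}\sup_{D\in\mathcal D}R_{M,b}(a^\top\bar\theta,D;V^0)=1 .$$

*The same holds for the mean of the full sample pseudo posterior.*

The squared $W_2$ loss of a distribution is the squared error of its mean plus its variance. So $V^0/V^*$ measures the inefficiency of the GWPP without charging it for its spread.

**Corollary 4.4.** *Suppose (A1)–(A5) hold.*

*(i) For $\mathcal D_{\rm in}$, writing $V^*(K)$ to show the dependence on $K$,*

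$$(1-1/\gamma)\,V^*(1)\le V^*(K)\le V^*(1).$$

*(ii) For either class, $V^0=V^*$ if $c=0$. If $c>0$ and $p=1$, then $V^0=V^*$ if and only if $|s|$ is almost surely constant on $\{s\neq0\}$.*

Part (i) shows that the subset rate cannot be improved under a within-subset condition. With $\gamma=20$, for example, pooling all the subsets lowers the minimax risk of a single subset by at most five percent. Projection on a unit vector does not increase $W_2$, so the rate $M^{-1/2}$ is also a lower bound for joint distributions on $\Theta$.

When all pairs are restricted, the answer depends on the tails of the score.

**Corollary 4.5.** *Suppose (A1)–(A5) hold with $\mathcal D=\mathcal D_{\rm all}$, $p=a=1$, $c>0$ and $K\to\infty$. Then*

$$V^0\to c\,(P|s|)^2/I^2,\qquad V^*\to c/\|s\|_\infty^2 .$$

*Hence $V^0/V^*$ stays bounded if and only if $s$ is essentially bounded. Moreover:*

*(i) if $-\log P(|s|>\tau)\sim(\tau/\lambda)^\alpha$ for some $\lambda,\alpha>0$, then $V^*\sim c\,\lambda^{-2}(\log K)^{-2/\alpha}$;*

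*(ii) if $P(|s|>\tau)\asymp\tau^{-\alpha}$, then $V^*\asymp K^{-2/\alpha}$.*

## 5 Examples

We take $\Theta$ to be a compact interval and work in the setting of Corollary 4.5. Each model is identifiable with positive information, which gives (A4).

### 5.1 Normal Mean

For $N(\theta,1)$, take $F=C(1+|y|)$. The worst-case risk of the GWPP mean is asymptotic to $2c/(\pi M)$. The minimax risk is asymptotic to $c/(2M\log K)$.

### 5.2 Negative Binomial Counts

Savitsky and Srivastava model employment by negative binomial counts. With known size $r$ and mean $m=e^\theta$, the score is $r(y-m)/(r+m)$, and we may take $F=C(1+y)$. Since $-\log P(Y>y)\sim y\log(1+r/m)$, the minimax risk is asymptotic to

$$\frac{c\,(1+m/r)^2\log^2(1+r/m)}{M(\log K)^2}.$$

The worst-case risks of both pseudo posterior means remain of order $1/M$.

### 5.3 Regression on a Skewed Size Variable

Let $x$ have a known Pareto distribution with index $\alpha>9$, and let $y\mid x\sim N(\theta x,1)$. Then (A3) holds with $F=C(1+|xy|+x^2)$, and the score has tail of order $\tau^{-\alpha}$. Both pseudo posterior means lose a polynomial factor, of order $K^{2/\alpha}$.

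## 6 Concluding Remarks

Under a within-subset condition on the design, the subset rate of the GWPP cannot be improved by any procedure. Extending the condition to all pairs allows a faster rate for a scalar parameter with unbounded score. When $c>0$, neither pseudo posterior attains that rate. If $c/M$ is strengthened to $c/N$ for all pairs, Lemmas E.1 and E.3 give the full rate $N^{-1/2}$ for the GWPP mean.

These are worst-case statements, and we do not suggest that any particular survey uses our designs. The estimator (3) requires values for $\gamma$ and $c$. The classes allow random sample sizes, and for fixed sizes our only lower bound is Theorem 4.1(ii). We have not determined exact constants for the joint multivariate loss or for untruncated loss, and we have not treated $K$ of order $M$ or larger.

## Appendix A. Proof of Theorem 4.1

For finite measures write $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$, and let $\phi_v$ be the $N(0,v)$ density. Take $\xi=\psi_{\theta_0}/\sqrt{V^*}$, $u$ and $g$ from Lemma E.2. Then $V(\xi)=1$, $a^\top u=\sqrt{V^*}$, $|u|\le C$, and

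$$\tilde s:=u^\top s-c\,P|\xi|\,g=(\beta+1/K)\xi-P\xi/K .\tag{4}$$

Since $cP|\xi|\le\sqrt c$, we have $|\tilde s|\le CF$.

We put Gaussian laws on a local parameter $h$, a shock $z$ and a coordinating variable $w$. We then show that one joint shift of these variables is hard to detect. Fix $\epsilon,t\in(0,1)$ and set

$$\theta=\theta_0+hu/\sqrt M,\qquad h'=h+t,\qquad z'=z-t\sqrt c\,P|\xi| .$$

Order symbols in Steps 1–4 are uniform over bounded sets of $(h,z,w)$ and may depend on $\epsilon$.

**Step 1: the shared shock.** Let $Z\sim N(0,1)$ and

$$q_z(y)=\gamma^{-1}\bigl\{1+z\,1\{|z|\le M^{1/4}\}\sqrt{c/M}\,g(y)\bigr\}.$$

This lies in $(0,1)$ for large $M$. Given $Z=z$, select all units independently with probabilities $q_z(Y_i)$. By symmetry $\pi_i=1/\gamma$, and

$$\frac{\pi_{ii'}}{\pi_i\pi_{i'}}-1=\frac cM\,g(Y_i)g(Y_{i'})\,\mathbb E\bigl[Z^21\{|Z|\le M^{1/4}\}\bigr].\tag{5}$$

This is our design in $\mathcal D_{\rm all}$.

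Let $Q$, $Q'$ and $Q_0$ be the laws of one observation $O=(\delta,\delta Y)$ at $(h,z)$, $(h',z')$ and $(0,0)$. The law $Q$ has density $q_zp_\theta$ on $\{\delta=1\}$ and an atom of mass $1-P_\theta q_z$ at $\delta=0$. Put $F=1$ on the atom. As a function of $(\theta,z/\sqrt M)$ near $(\theta_0,0)$, the log density has first and second derivatives bounded by $CF$. Its derivative at $(\theta_0,0)$ in the direction $(u,-\sqrt cP|\xi|)$ is

$$\zeta=\delta\tilde s-(1-\delta)P\tilde s/(\gamma-1).$$

Write $\mathbb Gf=M^{-1/2}\sum_{i\in U_j}f(O_i)$ for one subset. Taylor's theorem and (A3) give, for $|f|\le CF$,

$$\begin{gathered}Qf-Q_0f=O(M^{-1/2}),\qquad (Qf^2)^{1/2}-(Q_0f^2)^{1/2}=O(M^{-1/2}),\\ \sqrt M\,(Q'f-Qf)=t\,Q_0(f\zeta)+O(M^{-1/2}).\end{gathered}\tag{6}$$

The second estimate uses $\int f^2(\sqrt{dQ}-\sqrt{dQ_0})^2=O(1/M)$. We also have

$$\log\frac{dQ'^M}{dQ^M}=t\,\mathbb G\zeta+\text{constant}+O_{L^2}(M^{-1/2})\tag{7}$$

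under both laws, with the same constant. Indeed, each unit's Taylor remainder is $O(F/M)$. The sum of the remainders therefore has variance $O(1/M)$ under either law, and its two means differ by $O(M^{-1/2})$ by (6).

Put $\rho=\gamma\delta\xi-P\xi$, so that $Q_0\rho^2=\operatorname{var}\xi+(\gamma-1)P\xi^2$. For $\mathcal D_{\rm all}$, (4) gives $\zeta=\rho/K$. Hence $\iota=Q_0\zeta^2$ satisfies $K\iota=1-c(P|\xi|)^2$. By (6), $\mathbb G\zeta$ has standard deviation at most $\sqrt\iota+O(M^{-1/2})$ under either law, and its means differ by $t\iota+O(M^{-1/2})$. Lemma E.5(i) and $K=o(M)$ yield

$$K\,H^2(Q^M,Q'^M)\le\tfrac14t^2\{1-c(P|\xi|)^2\}+\tfrac12t^4+o(1).\tag{8}$$

**Step 2: coordinating the subsets.** In Steps 2–4 the class is $\mathcal D_{\rm in}$, so $\beta=\gamma-1$. Since $|P\xi|\le\beta^{-1/2}$, (4) gives $|\xi|\le CF$. Put

$$\sigma^2=\beta P\xi^2,\qquad v_0=(1-1/\gamma)\operatorname{var}\xi,\qquad \omega=\sigma^2+\epsilon,\qquad v=v_0+\epsilon .$$

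Both $\sigma^2$ and $v_0$ are bounded. They are also bounded away from zero, because $\operatorname{var}\xi\ge a^\top I^{-1}a/V^*\ge1/(\gamma+c)$.

Fix $z$ and the responses in subset $j$. Let $B$ be the law of its indicators in Step 1, and define

$$E_j=\gamma M^{-1/2}\sum_{i\in U_j}\{\delta_i-q_z(Y_i)\}\xi(Y_i),\qquad k_j=\frac{\phi_\epsilon(w-E_j)}{\phi_\omega(w)},\qquad A_j=\mathbb E_Bk_j,$$

$$\Delta_j=\sup_x|\mathbb E_B\phi_\epsilon(x-E_j)-\phi_\omega(x)| .$$

If $\Delta_j\le\eta^2$ and $\phi_\omega(w)\ge\eta$, then $|A_j-1|\le\eta$, and we set $\kappa_j=k_j/A_j$. Otherwise set $\kappa_j=1$. In both cases $\kappa_j$ is a probability density with respect to $B$. For $W\sim N(0,\omega)$ and every value of the indicators,

$$\bar\kappa_j:=\int\kappa_j\,\phi_\omega(w)\,dw\le\Lambda:=(1-\eta)^{-1}+\Pr\{\phi_\omega(W)<\eta\},$$

and $\Lambda\to1$.

The design first draws independent $Z$ and $W$, common to all subsets, and then tosses one coin.

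- With probability $1/\Lambda$, it samples the subsets independently with densities $\kappa_j$.
- Otherwise, it samples them independently with densities $(\Lambda-\bar\kappa_j)/(\Lambda-1)$.

Given $Z$ and the population, each subset has density $\bar\kappa_j/\Lambda+(\Lambda-\bar\kappa_j)/\Lambda=1$ with respect to $B$. So $\pi_i=1/\gamma$ and (5) holds within subsets, exactly and for every population. The design is therefore in $\mathcal D_{\rm in}$. The second branch has probability $o(1)$ and the loss is bounded, so we may compute risks under the first branch alone.

**Step 3: the observed law of one subset.** Fix $(h,z,w)$ and drop the index $j$. Let $J$ be the joint law of responses and indicators in Step 1. Under the new design their law is $\kappa J$.

Under $J$ and given the responses, $E$ is a sum of independent centered terms. Their total variance differs from $\sigma^2$ by $O_{L^2}(M^{-1/2})$, and the expected sum of their fourth moments is $O(1/M)$. By Lemma E.5(ii),

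$$\mathbb E_JW_2^2\{\mathcal L(E\mid Y),N(0,\sigma^2)\}=O(1/M).\tag{9}$$

Since $\phi_\epsilon$ is Lipschitz, $\mathbb E_J\Delta^2=O(1/M)$. For large $M$ we have $\phi_\omega(w)\ge\eta$, and $k$ is bounded. Therefore

$$H^2(\kappa J,kJ)\le\mathbb E_J(1-\sqrt A)^2+C\,J(\Delta>\eta^2)=O(M^{-1}\eta^{-4})=o(1/K).\tag{10}$$

Now condition instead on the observed data. Put

$$\chi=\beta\delta\xi-(1-\delta)P\xi,\qquad m=\sqrt M\,Q\chi .$$

Here $Q_0\chi=0$, so $m=O(1)$. The conditional mean of $\gamma(\delta-q_z)\xi$ given $O$ is $\chi+O(FM^{-1/2})$, and its expectation is zero. Summing over independent units gives

$$\mathbb E_J(E\mid O)=\mathbb G\chi-m+O_{L^2}(M^{-1/2}).$$

Given $O$, the unsampled responses are iid with density proportional to $(1-q_z)p_\theta$. They contribute variance $v_0+O_{L^2}(M^{-1/2})$ to $E$, with fourth moments summing to $O(1/M)$. Lemma E.5(ii) gives

$$\mathbb E_JW_2^2\{\mathcal L(E\mid O),N(\mathbb G\chi-m,v_0)\}=O(1/M).$$

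The function $\sqrt{\phi_\epsilon}$ is Lipschitz. Applying the $L^2$ triangle inequality to an optimal coupling, we obtain

$$\mathbb E_J\Bigl[\{\mathbb E_J(\phi_\epsilon(w-E)\mid O)\}^{1/2}-\phi_v(w-\mathbb G\chi+m)^{1/2}\Bigr]^2=O(1/M).$$

Marginalization does not increase $H$. Together with (10), this puts the observed law within $o(K^{-1/2})$ of the finite measure $\{\phi_v(w-\mathbb G\chi+m)/\phi_\omega(w)\}Q^M$. Normalizing that measure at most doubles the distance. So the observed law is within $H=o(K^{-1/2})$ of the probability measure

$$d\tilde Q\propto\phi_v(w-\mathbb G\chi+m)\,dQ^M ,\tag{11}$$

and $d\tilde Q/dQ^M$ is bounded.

**Step 4: cancellation.** Direct calculation from (4) gives

$$\zeta=(1-1/K)\chi+\rho/K,\qquad Q_0\chi^2=\sigma^2-v_0,\qquad Q_0(\chi\rho)=\sigma^2,\qquad Q_0\rho^2=\operatorname{var}\xi+\sigma^2 .$$

Let $w'=w-t(\omega-\epsilon/K)$, and define $m'$ and $\tilde Q'$ at $(h',z',w')$. By (6),

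$$m'-m=t\{\sigma^2-(1-1/K)v_0\}+O(M^{-1/2}),$$

and hence

$$(w'+m')-(w+m)=-t(1-1/K)\,v+O(M^{-1/2}).$$

Up to a constant, the log ratio of the Gaussian factors in (11) is this difference times $\mathbb G\chi/v$. It cancels the $\chi$ term in (7), leaving

$$\log\frac{d\tilde Q'}{d\tilde Q}=\frac tK\,\mathbb G\rho+\text{constant}+O_{L^2}(M^{-1/2})\tag{12}$$

under both $\tilde Q$ and $\tilde Q'$.

Under $Q^M$, the centered pair $(\mathbb G\rho,\mathbb G\chi)$ is asymptotically normal with the covariances above and has bounded fourth moments. If these covariances vary with $K$, we argue along convergent subsequences. The weight in (11) is bounded and continuous. In the limit it conditions on the event that the centered $\mathbb G\chi$, plus independent $N(0,v)$ noise, equals $w$. That sum has variance $\omega$. Thus under $\tilde Q$ the variable $\mathbb G\rho$ has mean $\sqrt MQ\rho+\sigma^2w/\omega+o(1)$ and variance $\varsigma+o(1)$, where

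$$\varsigma=\operatorname{var}\xi+\sigma^2\epsilon/\omega\le\operatorname{var}\xi+\epsilon .$$

The same formulas hold with primes. Since $Q_0(\rho\zeta)=\sigma^2+\operatorname{var}\xi/K$, the two means differ by $t\varsigma/K+o(1)$. Also $\varsigma/K\le2$. Lemma E.5(i) and (12) now give

$$K\,H^2(\tilde Q,\tilde Q')\le\tfrac14t^2(\operatorname{var}\xi/K+\epsilon)+\tfrac12t^4+o(1).\tag{13}$$

By Step 3, the actual observed laws satisfy the same bound.

**Step 5: from a shift to a risk bound.** This step is a finite-difference form of the van Trees argument (Gill and Levit 1995). Let $h\sim N(0,1/\epsilon)$, independently of $Z$ and $W$. If $\theta\notin\Theta$, generate the responses under $\theta_0$. Let $\mathbb Q$ be the joint law of $x=(h,z,w)$ and all the data. Let $\mathbb Q'$ be its image when $x$ is replaced by $x-t\nu$, where

$$\nu=\bigl(1,\,-\sqrt cP|\xi|,\,-(\omega-\epsilon/K)\bigr).$$

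For $\mathcal D_{\rm all}$, omit the third coordinate. Under $\mathbb Q'$, the data given $x$ are generated at $x+t\nu=(h',z',w')$.

Let $f$ and $f'$ be the two Gaussian densities of $x$. Let $H_x$ be the distance between the two conditional laws of one observed subset. Subsets are independent given $x$, so

$$H^2(\mathbb Q,\mathbb Q')\le H^2(f,f')+\int\sqrt{ff'}\,\min(2,KH_x^2)\,dx .$$

The first term is at most $\frac14t^2\{\epsilon+c(P|\xi|)^2+\omega\}$, with $\omega$ omitted for $\mathcal D_{\rm all}$. Apply (8) or (13) on bounded sets, whose complements carry arbitrarily little mass. Since $V(\xi)=1$, both classes give

$$H^2(\mathbb Q,\mathbb Q')\le\tfrac14t^2(1+3\epsilon+2t^2)+o(1).\tag{14}$$

Replacing $\hat\Pi$ by its mean does not increase the loss. If the mean does not exist, the loss is already $b$. It therefore suffices to consider a point estimator $\vartheta$. Put

$$e=\sqrt{M/V^*}\,(\vartheta-a^\top\theta_0)-h,\qquad r^2=\mathbb E_{\mathbb Q}\min(b,e^2).$$

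Because $a^\top u=\sqrt{V^*}$, $e$ is the normalized error, and

$$r^2\le R_{M,b}(\vartheta,D_M;V^*)+b\Pr(C|h|>b)+o(1).$$

The law of $e$ under $\mathbb Q'$ is the law of $e+t$ under $\mathbb Q$. Let $b>1$, and let $G$ clip its argument to $[-\sqrt b,\sqrt b]$. The Markov and Cauchy–Schwarz inequalities give

$$t\left\{1-\frac{r^2}{(\sqrt b-t)^2}\right\}\le\mathbb E_{\mathbb Q}\{G(e+t)-G(e)\}\le H(\mathbb Q,\mathbb Q')\,(2r+t).$$

These bounds are uniform in $\vartheta$. Insert (14), and let $M\to\infty$, then $b\to\infty$, then $t\to0$. The limit in the theorem is at least $1/(1+3\epsilon)$. Taking $\epsilon$ small proves (i).

**Step 6: fixed sample sizes.** Take $\beta=\gamma-1$ and $c=0$. Then $\xi$ is proportional to $\psi^0$, $P\xi=0$ and $V^*=(\gamma-1+1/K)a^\top I^{-1}a$. In Step 2, let $B$ be simple random sampling of $M/\gamma$ units. Each subset again has exactly the law $B$.

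The functions $\zeta,\chi,\rho$ now vanish on unsampled units. Their sums have $M/\gamma$ iid terms, with the same means and limiting covariances as before. The unsampled responses are iid given the observed data. So (7) and Steps 3–5 apply once we reprove $\mathbb E_J\Delta^2=O(1/M)$.

Put $m_k=M^{-1}\sum_i|\xi(Y_i)-\bar\xi|^k$, where $\bar\xi$ is the subset average. By the Berry–Esseen theorem for simple random sampling (Höglund 1978), the Kolmogorov distance between $\mathcal L(E\mid Y)$ and $N(0,\beta m_2)$ is at most $C_\gamma M^{-1/2}m_3/m_2^{3/2}$. Its square is at most $C_\gamma^2M^{-1}m_4/m_2^2$. Also $\mathbb E(\beta m_2-\sigma^2)^2=O(1/M)$, so $\beta m_2\ge\sigma^2/2$ outside an event of probability $O(1/M)$. Since $\phi_\epsilon$ has bounded variation, $\mathbb E_J\Delta^2=O(1/M)$ follows. This proves (ii). ∎

## Appendix B. Proof of Theorem 4.2

All bounds are uniform over $D\in\mathcal D$ and $|\theta-\theta_0|\le b/\sqrt M$. Let $t$ be the lattice point nearest to $\theta$. It is independent of the data, lies in $\Theta$ for large $M$, and is within $Cd$ of both $\theta$ and $\theta_0$.

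Lemmas E.1 and E.3 give $\mathbb E|\bar\theta-\theta|\le CM^{-1/2}=C\eta d$. The probability that $\theta$ lies within $d\sqrt\eta$ of the boundary of its rounding cell is at most $p(2\sqrt\eta+1/M)$. Hence $\Pr(\tilde\theta\ne t)\to0$.

On $\{\tilde\theta=t\}$,

$$\hat\vartheta-a^\top\theta=(\mathbb P^\pi-P_\theta)\bar\psi_t+\{(P_\theta-P_t)\bar\psi_t-a^\top(\theta-t)\}.$$

Integrate Lemma E.4(ii) along the segment from $t$ to $\theta$. This bounds the term in braces by $Cd\eta^2\sqrt{V_t^*}=C\eta\sqrt{V_t^*/M}$.

Given $\mathsf U$, the function $\bar\psi_t$ is fixed. By Lemmas E.1 and E.4(i), the first term has second moment at most $\{1+o(1)\}V_t^*/M$. By Lemma E.4(iii), $V_t^*\le\{1+o(1)\}V^*$. The event $\{\tilde\theta\ne t\}$ contributes at most $b\,o(1)$ to the risk. ∎

## Appendix C. Proof of Theorem 4.3

By Lemma E.3, either mean has error $\mathbb P^\pi(a^\top I_\theta^{-1}s_\theta)+O_{L^1}(1/M)$. Since $V^0\ge a^\top I^{-1}a/K$ and $K=o(M)$, the remainder is $o_{L^1}(\sqrt{V^0/M})$. It is negligible because $x\mapsto\min(b,x^2)$ is Lipschitz. The upper bound follows from Lemma E.1 and the continuity of $a^\top I_\theta^{-1}a$ and $P_\theta|a^\top I_\theta^{-1}s_\theta|$.

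For the lower bound take $\theta=\theta_0$, and use the design of Step 1 with $g=\operatorname{sign}\psi^0$. Given $Z=z$, the statistic $\sqrt M\,\mathbb P^\pi\psi^0$ is a sum of iid terms. For large $M$ its mean is $z\sqrt cP|\psi^0|$ and its variance is $\{\gamma+o(1)\}P(\psi^0)^2/K$. The central limit theorem gives

$$\sqrt{M/V^0}\ \mathbb P^\pi\psi^0\rightsquigarrow N(0,1)\tag{15}$$

for $\mathcal D_{\rm all}$.

For $\mathcal D_{\rm in}$, define $E_j$ and $\sigma^2$ as in Step 2, with $\psi^0$ in place of $\xi$. Draw $X\sim N(0,\sigma^2)$ independently of $Z$ and the responses. In each subset, set $E_j$ equal to its quantile under $B$ at level $\Phi(X/\sigma)$, and draw the indicators from $B$ given that value. Each subset keeps the law $B$, so the design is in $\mathcal D_{\rm in}$.

Quantile coupling is optimal for $W_2$. Given $Z=z$, (9) therefore yields

$$\sqrt M\,\mathbb P^\pi\psi^0=\frac{\sqrt M}{N}\sum_{i=1}^N\gamma q_z(Y_i)\psi^0(Y_i)+X+O_{L^2}(M^{-1/2}).$$

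The first term has mean $z\sqrt cP|\psi^0|$ and variance $\{1+o(1)\}P(\psi^0)^2/K$, so (15) holds again. In both classes the limiting risk is at least $\mathbb E\min\{b,N(0,1)^2\}$, which tends to one as $b\to\infty$. ∎

## Appendix D. Proofs of the Corollaries

*Proof of Corollary 4.4.* For $\mathcal D_{\rm in}$, $V(\psi)$ is nonincreasing in $K$ and is at least $(\gamma-1)P\psi^2+c(P|\psi|)^2$. At $K=1$ it is at most $\gamma P\psi^2+c(P|\psi|)^2$. This proves (i).

Since $P\psi^0=0$, Lemma E.2 shows that $\psi^0$ is optimal exactly when $cg$ is a linear function of $s$ for some $|g|\le1$ with $g\psi^0=|\psi^0|$. This always holds if $c=0$. If $c>0$ and $p=1$, it says that $\operatorname{sign}s$ is proportional to $s$ on $\{s\ne0\}$. This proves (ii). ∎

*Proof of Corollary 4.5.* The limit of $V^0$ is immediate. Put

$$G(\tau)=P(|s|-\tau)_+^2,\qquad \mathcal J(x)=\min_{\tau\ge0}\{\tau^2+xG(\tau)\}.$$

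For $k>0$, any $\psi$ and any $\tau\ge0$,

$$P(\psi s)\le\tau P|\psi|+\{P\psi^2\,G(\tau)\}^{1/2}\le\{kP\psi^2+c(P|\psi|)^2\}^{1/2}\{\tau^2/c+G(\tau)/k\}^{1/2}.$$

The minimizer in $\mathcal J(c/k)$ satisfies $\tau=(c/k)P(|s|-\tau)_+$. For this $\tau$, the choice $\psi=\operatorname{soft}(s,\tau)$ makes both inequalities equalities. So the minimum of $kP\psi^2+c(P|\psi|)^2$ subject to $P(\psi s)=1$ is $c/\mathcal J(c/k)$. Since $0\le\operatorname{var}\psi\le P\psi^2$,

$$\mathcal J(cK/\gamma)\le c/V^*\le\mathcal J\{cK/(\gamma-1)\}.$$

For every $\tau$, monotonicity of $G$ gives

$$\min\{\tau^2,xG(\tau)\}\le\mathcal J(x)\le\tau^2+xG(\tau).$$

Hence $\mathcal J(x)\to\|s\|_\infty^2$ as $x\to\infty$. In case (i), $-\log G(\tau)\sim(\tau/\lambda)^\alpha$. Taking $\tau=(1\pm\epsilon)\lambda(\log x)^{1/\alpha}$ shows that $\mathcal J(x)\sim\lambda^2(\log x)^{2/\alpha}$. In case (ii), $G(\tau)\asymp\tau^{2-\alpha}$. Taking $\tau=x^{1/\alpha}$ shows that $\mathcal J(x)\asymp x^{2/\alpha}$. ∎

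## Appendix E. Enabling Lemmas

Conditions (A1)–(A4) are in force. The square root of $V_\theta$ is a norm, and

$$(\gamma-1)P_\theta\psi^2/K\le V_\theta(\psi)\le(\gamma+c)P_\theta\psi^2.\tag{16}$$

**Lemma E.1.** *For $D\in\mathcal D$ and $\psi\in L^2(P_\theta)$,*

$$\mathbb E(\mathbb P^\pi\psi-P_\theta\psi)^2\le V_\theta(\psi)/M,\qquad \mathbb E(\mathbb P_j^\pi\psi-P_\theta\psi)^2\le(\gamma+c)P_\theta\psi^2/M .$$

*Proof.* Given the responses, $\mathbb P_j^\pi\psi$ is unbiased for the average of $\psi$ over $U_j$. By (1), its conditional variance is at most

$$\frac1{M^2}\Bigl\{(\gamma-1)\sum_i\psi(Y_i)^2+\frac cM\sum_{i\ne i'}|\psi(Y_i)\psi(Y_{i'})|\Bigr\}.$$

This has expectation at most $\{(\gamma-1)P_\theta\psi^2+c(P_\theta|\psi|)^2\}/M$. By convexity, the same bound holds for $\mathbb P^\pi\psi$. In $\mathcal D_{\rm all}$, summing over the whole population instead replaces $\gamma-1$ by $(\gamma-1)/K$. Finally add the variance of the conditional mean, which is $\operatorname{var}_\theta\psi/M$ for one subset and $\operatorname{var}_\theta\psi/N$ for the population. ∎

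**Lemma E.2.** *Problem (2) has a unique minimizer. A feasible $\psi$ is the minimizer if and only if $\xi=\psi/\sqrt{V(\psi)}$ satisfies*

$$u^\top s=(\xi-P\xi)/K+\beta\xi+c\,P|\xi|\,g\tag{17}$$

*for some $u\in\mathbb R^p$ and some $g$ with $|g|\le1$ and $g\xi=|\xi|$. In that case $a^\top u=\sqrt{V^*}$, $u^\top Iu\le\gamma+c$, and*

$$(\beta+1/K)\,\xi=\operatorname{soft}(u^\top s+P\xi/K,\ cP|\xi|).$$

*The same statements hold at every $\theta\in\Theta$.*

*Proof.* On $L^2(P)$, $V$ is continuous and strongly convex. The feasible set is a closed affine subspace containing $\psi^0$, and its normal space is spanned by the components of $s$. The right side of (17) ranges over the subdifferential of $V/2$ at $\xi$. Since $V$ is homogeneous, this gives existence, uniqueness and the criterion.

Multiplying (17) by $\xi$ and integrating gives $a^\top u/\sqrt{V^*}=V(\xi)=1$. Multiplying by $f=u^\top s$ and using Cauchy–Schwarz gives $Pf^2\le V(f)^{1/2}\le\{(\gamma+c)Pf^2\}^{1/2}$. Solving (17) pointwise gives the last formula. ∎

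**Lemma E.3.** *Suppose also (A5). Uniformly over $D\in\mathcal D_{\rm in}$ and $\theta$ in a neighborhood of $\theta_0$,*

$$\mathbb E\,|\bar\theta-\theta-I_\theta^{-1}\mathbb P^\pi s_\theta|\le C/M .$$

*The same bound holds for the full sample pseudo posterior mean.*

*Proof.* Put $L(t)=\mathbb P_j^\pi(\ell_t-\ell_\theta)$. The $j$th pseudo posterior is proportional to the prior times $e^{\lambda L}$, where $\lambda=n/\mathbb P_j^\pi1\ge M/\gamma$. For a small fixed $r>0$, consider the event on which

$$\mathbb P_j^\pi F\le P_\theta F+1,\qquad \|\nabla^2L(\theta)+I_\theta\|\le C_L,\qquad \sup_{t\in\Theta}|L(t)-P_\theta(\ell_t-\ell_\theta)|\le C_Lr^2/2 .$$

The first inequality bounds the first three derivatives of $L$. Given that, the third follows from the same bound with a smaller constant on a fixed finite net. By Lemma E.1 and Chebyshev's inequality, the event has probability $1-O(1/M)$.

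Choose $r$ so that the ball of radius $2r$ about $\theta$ lies in $\Theta$ and, on this event, $\nabla^2L\preceq-C_L\,\mathrm{Id}$ throughout that ball. Kullback–Leibler divergence dominates squared Hellinger distance, so (A4) gives $L(t)\le-C_Lr^2/2$ for $|t-\theta|\ge r$. Since $L(\theta)=0$, the maximizer $\hat t$ is within $r$ of $\theta$, and $|\hat t-\theta|\le C|\nabla L(\theta)|$. Expanding $\nabla L(\hat t)=0$ gives

$$|\hat t-\theta-I_\theta^{-1}\nabla L(\theta)|\le C\{|\nabla L(\theta)|^2+\|\nabla^2L(\theta)+I_\theta\|^2\}.$$

The right side has expectation $O(1/M)$ by Lemma E.1.

On the same event, $L(t)-L(\hat t)\le-k|t-\hat t|^2$ throughout $\Theta$ for a fixed $k>0$. Put $x=\sqrt\lambda(t-\hat t)$. Let $G(x)$ be the prior density at $t$ times $e^{\lambda\{L(t)-L(\hat t)\}}$, extended by zero outside $\Theta$. For large $M$, $G\ge1/C$ on the unit ball, and

$$|G(x)-G(-x)|\le C\lambda^{-1/2}(1+|x|^3)e^{-k|x|^2}.$$

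For $|x|\le r\sqrt\lambda$ this follows from Taylor's theorem and (A5). For larger $|x|$ it follows from $G\le Ce^{-k|x|^2}$. The pseudo posterior mean is therefore within $C/\lambda\le C\gamma/M$ of $\hat t$.

The complementary event contributes $O(1/M)$, by compactness of $\Theta$ and Cauchy–Schwarz for $\nabla L(\theta)=\mathbb P_j^\pi s_\theta$. Averaging over $j$ proves the first claim. The same argument with $\mathbb P^\pi$ in place of $\mathbb P_j^\pi$ proves the second. ∎

**Lemma E.4.** *For fixed $C_0$, uniformly over $\theta,t\in\Theta$ with $|\theta-t|\le C_0d$:*

*(i) $V_\theta(\bar\psi_t)\le(1+C\eta)V_t^*$;*

*(ii) $|P_\theta(\bar\psi_ts_\theta)-a|\le C\eta^2\sqrt{V_t^*}$;*

*(iii) $V_\theta^*\le(1+C\eta)V_t^*$.*

*Proof.* Write $\|\psi_t\|$ for the $L^2(P_t)$ norm. By (16), $\|\psi_t\|^2\le CKV_t^*$. Note that $Td=\eta$ and $\sqrt K/T=\eta^2$. On $\{F\le T\}$ we have $|p_\theta/p_t-1|\le CdF\le C\eta$. Therefore

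$$P_\theta\bar\psi_t^2\le(1+C\eta)P_t\psi_t^2,\qquad P_\theta|\bar\psi_t|\le(1+C\eta)P_t|\psi_t|,\qquad |P_\theta\bar\psi_t-P_t\psi_t|\le C\eta\|\psi_t\|.$$

The last bound also uses $P_t(F>T)\le C/T^4$. It follows that $\operatorname{var}_\theta\bar\psi_t\le\operatorname{var}_t\psi_t+C\eta\|\psi_t\|^2$, which proves (i).

Next, $|1\{F\le T\}s_\theta p_\theta/p_t-s_t|\le C(d+1/T)F^2$. By Cauchy–Schwarz, $e=P_\theta(\bar\psi_ts_\theta)-a$ satisfies $|e|\le C\|\psi_t\|/T$. This proves (ii).

Finally, $\bar\psi_t-e^\top I_\theta^{-1}s_\theta$ is feasible at $\theta$. The triangle inequality for $V_\theta^{1/2}$, together with (16), (i) and (ii), gives (iii). ∎

**Lemma E.5.** *(i) Let $Q,Q'$ be equivalent probability measures with $L=\log(dQ'/dQ)$. For every constant $k$,*

$$H^2(Q,Q')\le\tfrac18\int(L-k)^2\,d(Q+Q').$$

*(ii) Let $X_i$ be finitely many independent centered variables with total variance $S^2$. There is an absolute constant $C$ such that, for every $v>0$,*

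$$W_2^2\Bigl\{\mathcal L\Bigl(\sum_iX_i\Bigr),N(0,v)\Bigr\}\le\frac Cv\Bigl\{\sum_i\mathbb EX_i^4+(S^2-v)^2\Bigr\}.$$

*Proof.* (i) For positive $x,y$ we have $(\sqrt x-\sqrt y)^2\le\frac14(x-y)\log(x/y)$. Hence, by Cauchy–Schwarz,

$$H^2\le\tfrac14\int(L-k)\,d(Q'-Q)\le\tfrac14H\Bigl\{2\int(L-k)^2d(Q+Q')\Bigr\}^{1/2}.$$

(ii) Rio (2009) proves that $W_2^2\{\mathcal L(\sum_iX_i),N(0,S^2)\}\le CS^{-2}\sum_i\mathbb EX_i^4$. If $S^2\ge v/2$, combine this with $(S-\sqrt v)^2\le(S^2-v)^2/v$. Otherwise the independent coupling gives $W_2^2\le S^2+v\le6(S^2-v)^2/v$. ∎
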